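# A Dimension Threshold for Honest Adaptive Confidence Tubes in Locally Stationary Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies simultaneous inference for the loading space of a factor model whose loadings change with time. For a scalar curve, an honest confidence band cannot adapt to unknown smoothness. We show that a large cross-section removes this obstruction, and we determine how large it must be. The model has a fixed, known number of locally stationary factors of known strength. Conditionally on the factors, its errors are centered, sub-Gaussian and weakly dependent. For confidence tubes that are honest over loading spaces of Hölder smoothness $s_0>1/2$, we find the exact order of the smallest possible width on each smoother class. With strong, serially correlated factors and serially uncorrelated errors, full adaptation is possible if and only if $p\gtrsim n^{1/s_0}\log n$, where $p$ is the dimension and $n$ the sample size. With strong factors, serially correlated errors and $s_0>2$, it is possible whenever $p\to\infty$. The construction estimates the realized error curve of an arbitrary estimator computed from part of the sample. It also gives a cross-validation rule with a pointwise oracle inequality, and a test for static loadings that is minimax rate optimal under an explicit growth restriction.

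## 1 Introduction

In a large panel observed over many years, the way the series move together rarely stays the same. A standard description of such data is the evolutionary factor model
$$x_i=A(i/n)z_i+e_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $x_i\in\mathbb R^p$ is observed, $z_i\in\mathbb R^d$ is a locally stationary latent process and $e_i$ is an idiosyncratic error. The object of interest is the column space of $A(t)$, which we represent by its orthogonal projector $P(t)$. To interpret an estimated path $\hat P(\cdot)$, one needs to know how far it is from the truth at every time.

Two approaches to estimating (1.1) are in use. Motta, Hafner and von Sachs [17] and Su and Wang [20] localize principal components. As in the static theory of Bai [1], this tolerates serially correlated errors when $p\to\infty$. Wu and Zhou [23] localize the autocovariance method of Lam, Yao and Bathia [13] by sieves. Their estimator is consistent both for white noise errors and for correlated errors with diverging $p$, and its rate improves with the smoothness of the model. They give no confidence set, and they leave open the construction of a provably valid criterion for choosing the amount of smoothing. For static loadings, Zhang, Barigozzi and Cho [25] obtain simultaneous entrywise intervals, and Bernstein et al. [2] study which parts of the principal component error can be estimated.

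Classical theory suggests that the accuracy of an adaptive estimator cannot be certified. A band that covers uniformly over a Hölder class must have the worst-case width of that class even at very smooth functions (Low [15]; Genovese and Wasserman [9]). The usual remedy excludes part of the class by a self-similarity or separation condition (Giné and Nickl [10]; Hoffmann and Nickl [11]). We show that a factor model of high enough dimension needs no such exclusion.

Let $\lambda$ be the order of the eigenvalues of $A(t)^\top A(t)$, so that $\lambda=p$ for strong factors. Let $\kappa$ bound the error autocovariance at the lag used for estimation, and put $N=n\lambda/(p+\log n)$. We assume that $d$ and $\lambda$ are known, that $1\le\lambda\le p$, that $N$ grows polynomially and that $\kappa/\lambda\to0$. The errors are sub-Gaussian and mixing given the factors; Section 5 has the details. The contributions are as follows.

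**(a) The optimal width.** Among tubes that are honest over smoothness $s_0>1/2$, the smallest possible width at smoothness $s\ge s_0$ has exact order
$$N^{-\frac{s}{2s+1}}+\Big(\frac{\sqrt{(p+\log n)\log n}}{n\lambda}\Big)^{\frac{s_0}{2s_0+1}}+\frac{\kappa}{\lambda}. \tag{1.2}$$
The middle term is the price of honesty. For fixed $p$ it rules out adaptation, as in [15]. For $\kappa=0$ it is absorbed by the first term, even at static loadings, exactly when $p\gtrsim N^{1/s_0}\log n$.

**(b) Estimation of the error curve.** For any estimator computed from a training subsample, we estimate $t\mapsto\|\hat P(t)-P(t)\|$ uniformly over the times at which this error is at most $1/4$. If $\kappa=0$ and $p\gg N^{1/s_0}\log n$, the accuracy is of smaller order than the parametric rate $N^{-1/2}$. Minimizing the estimated error gives a selection rule with a pointwise oracle inequality whose leading constant is one. Under our assumptions, this is a criterion of the kind asked for in [23].

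**(c) Testing for static loadings.** We construct a test that detects any movement of the loading space larger than a constant times the last two terms of (1.2), and we show that no test does better in order. Both statements are subject to a growth restriction, (7.1) below. For large $p$, the detectable movement can be smaller than the error of estimating a static loading space.

The test in [23] has the same null hypothesis as ours. Its power theorem requires a component of $A(t)$ outside a fixed space that stays bounded away from zero, however long the series is. The tests in [8, 18, 20] concern constancy of $A(t)$ itself, and their local power is computed along given Pitman sequences. Our separation rate is uniform over a Hölder class.

Several ingredients have earlier sources. A squared Euclidean distance is easier to estimate than the vector itself. This fact underlies adaptive $L^2$ confidence balls [5, 14, 19], high-dimensional mean tests [6], and the multi-task estimators of Blanchard, Fermanian and Marienwald [3]. Instrumental variables entered factor analysis with Madansky [16]; see also the diversified projections of [7] and the functional-coefficient models of [4]. Our mixture lower bound follows the method of [12]. We combine these ideas through an exact local regression for the loading space. The Euclidean effect then acts across the series at each time, and so gives inference that is uniform in time. No error covariance has to be estimated.

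Section 2 fixes notation. Sections 3 and 4 describe the tube and the test, and Section 5 lists the assumptions. Sections 6 and 7 state the results, and Section 8 discusses tuning. All proofs are in Section 9.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_j$ for the $j$th largest singular value. A *frame* is a $p\times d$ matrix with orthonormal columns. A *projector* is an orthogonal projector of rank $d$. For two projectors, $\|P-Q\|=\|(I-Q)P\|$ is the sine of their largest principal angle. Put $\ell=\log n$, $t_i=i/n$ and $\mathcal T=\{t_1,\dots,t_n\}$.

Let $\underline s$ be the largest integer strictly smaller than $s$. A path of projectors belongs to $\mathcal H(s)$ if $\|P^{(j)}(t)\|\le L$ for $1\le j\le \underline s$ and
$$\|P^{(\underline s)}(t)-P^{(\underline s)}(u)\|\le L|t-u|^{s-\underline s},\qquad t,u\in[0,1].$$
The class $\mathcal H(\infty)$ consists of the constant paths, and $h^\infty=0$. These classes decrease as $s$ increases.

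The following *structural constants* are fixed: the number of factors $d$, a lag $k\ge0$, a baseline smoothness $s_0>1/2$, an integer $D\ge s_0$, bounds $L,K>0$, and
$$0<\gamma<\min\{1/2,\;1-1/(2s_0)\},\qquad \nu>2/\gamma .$$
Positive constants $c,C$ depend only on these. The range of adaptation is $\mathcal S=[s_0,D]\cup\{\infty\}$. The quantities $p,\lambda,\kappa$ and an integer dependence range $q$ may vary with $n$. Define
$$r_n(s)=N^{-\frac s{2s+1}},\qquad r_n(\infty)=N^{-1/2},\qquad \rho_n=\Big(\frac{\sqrt{(p+\ell)\ell}}{n\lambda}\Big)^{\frac{s_0}{2s_0+1}},$$
$$h_*=\max\{\rho_n^{1/s_0},\,n^{\gamma-1}\},\qquad \epsilon_n=h_*^{s_0}+\frac\kappa\lambda,\qquad w_n(s)=r_n(s)+\rho_n+\frac\kappa\lambda .$$
Our choice of $\gamma$ gives $n^{-(1-\gamma)s_0}=o(n^{-1/2})$. Since $N\le n$, it follows that $\epsilon_n\le w_n(s)$.

## 3 Estimation of the Loading Space and of Its Error

We first divide time into four interleaved folds. For $a=0,1,2,3$, let
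$$\mathcal I_a=\big\{k<i\le n:\ \lfloor (i-1)/(q+k)\rfloor\equiv 2a \pmod 8\big\}.$$
Fold $a$ consists of the pairs $(x_i,x_{i-k})$ with $i\in\mathcal I_a$. Folds 0 and 1 are used for training, and folds 2 and 3 for validation.

Given $a$, $t\in\mathcal T$ and a bandwidth $h$, the *window* is $\{i\in\mathcal I_a:|t_i-t|\le h\}$. We write $m$ for its size and $\operatorname{ave}$ for the average over it. Put $u_i=(t_i-t)/h$ and $\psi_i=(1,u_i,\dots,u_i^{D-1})^\top$.

**Pilot.** On fold 0, with $h=1/\ell$, let $\tilde W(t)$ be the frame of the $d$ leading left singular vectors of $\operatorname{ave}(x_ix_{i-k}^\top)$. Set $\tilde P(t)=\tilde W(t)\tilde W(t)^\top$.

**Local regression.** For a frame $W$ and a projector $P$ with $\|P-WW^\top\|<1$, define
$$\theta_W(P)=PW(W^\top PW)^{-1}-W.$$
Every vector $y$ in the range of $P$ satisfies the exact linear relation
$$(I-WW^\top)y=\theta_W(P)\,W^\top y. \tag{3.1}$$
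We estimate $\theta_W(P(t))$ on fold $a$ by a local polynomial regression with lagged instruments:
$$\hat\theta_a(t,h,W)=(I-WW^\top)\operatorname{ave}(x_iZ_i^\top)\,G^{-1}E, \tag{3.2}$$
$$Z_i=\psi_i\otimes W^\top x_{i-k},\qquad G=\operatorname{ave}\{(\psi_i\otimes W^\top x_i)Z_i^\top\}.$$
Here $E$ consists of the first $d$ columns of $I_{dD}$, and $\hat\theta_a=0$ if $G$ is singular. The *default candidates* are the projectors $\hat P_h(t)$ onto the range of
$$\tilde W(t)+\hat\theta_1(t,h,\tilde W(t)),\qquad h\in\{2^{-j}:j\ge1,\ 2^{-j}\ge n^{\gamma-1}\}. \tag{3.3}$$

**The error curve.** Let $\hat P_1,\dots,\hat P_J$, with $J\le n$, be any projector-valued estimators computed from folds 0 and 1. The list may include (3.3), local principal components, or the lag-$k$ sieve estimators of [23] of different orders. Write
$$\delta_j(t)=\|\hat P_j(t)-P(t)\|.$$
Take a frame $W$ with $WW^\top=\hat P_j(t)$. The singular values of $\theta_W(P(t))$ are the tangents of the principal angles between the estimate and the truth. This suggests the estimator
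$$\hat\delta_j(t)=\sin\arctan\Big(\big\|\hat\theta_2(t,h_*,W)^\top\hat\theta_3(t,h_*,W)\big\|^{1/2}\Big). \tag{3.4}$$
We use (3.4) if $\|\hat P_j(t)-\tilde P(t)\|\le1/3$, and set $\hat\delta_j(t)=1$ otherwise.

Each factor in (3.4) may be far less accurate than $\hat P_j(t)$. However, their stochastic errors are independent and small in every fixed direction, so they contribute little to the product.

**The tube.** Let $\hat\jmath=\hat\jmath(t)$ minimize $\hat\delta_j(t)$. For a margin $\zeta_n>0$, define
$$\hat{\mathcal C}(t)=\big\{Q\text{ a projector}:\ \|Q-\hat P_{\hat\jmath}(t)\|\le\hat\delta_{\hat\jmath}(t)+\zeta_n\big\},\qquad t\in\mathcal T. \tag{3.5}$$

## 4 Test for Static Factor Loadings

The null hypothesis is that $P(\cdot)$ is constant. It allows the factor dynamics, the error covariances and the basis of the loading space to change. We measure departures from it by
$$\operatorname{osc}(P)=\max_{t,u\in\mathcal T}\|P(t)-P(u)\|.$$

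Use the single frame $W=\tilde W(1)$ at all times, and put
$$\hat\eta_a(t)=\hat\theta_a(t,h_*,W)-\hat\theta_a(1,h_*,W),\qquad \hat T_n=\max_{t\in\mathcal T}\|\hat\eta_2(t)^\top\hat\eta_3(t)\|^{1/2}.$$
We reject if
$$\hat T_n>\zeta_n\qquad\text{or}\qquad \max_{t\in\mathcal T}\|\tilde P(t)-\tilde P(1)\|>1/3. \tag{4.1}$$
Under the null, $\theta_W(P(t))$ is constant even though $W$ is inaccurate. The error of the pilot therefore cancels in $\hat\eta_a(t)$.

## 5 Technical Assumptions

The following condition on the sequences is in force throughout.

**(R)** We have $p>d$, $1\le\lambda\le p$, $N\ge n^\gamma$, $0\le\kappa\le K$ and $\kappa/\lambda\to0$. Also $\max(k,1)\le q\le\min(K\lambda,n^{\gamma/2})$. If $k=0$, then $\kappa=K$.

The next two conditions concern the common component.

**(A)** The singular values of $A(t)/\sqrt\lambda$ lie in $[1/K,K]$, and $\|A(t)-A(u)\|\le K\sqrt\lambda\,|t-u|^\gamma$.

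**(Z)** We have $\mathbb E|z_i|^2\le K$. There are $d\times d$ matrices $\Sigma(t)$ with $\sigma_d(\Sigma(t))\ge1/K$ such that
$$\|\mathbb E z_iz_{i-k}^\top-\Sigma(t)\|\le K(|t_i-t|+1/n)^\gamma\quad\text{for all } i,t.$$
For $j\in\{0,k\}$ and all real weights $\omega_i$,
$$\mathbb E\Big\|\sum_i\omega_i(z_iz_{i-j}^\top-\mathbb Ez_iz_{i-j}^\top)\Big\|^\nu\le K^\nu\Big(\sum_i\omega_i^2\Big)^{\nu/2}.$$

The conditions on the errors hold conditionally on the factor path, almost surely.

**(E1)** $\mathbb E\exp(\sum_iv_i^\top e_i)\le\exp(K\sum_i|v_i|^2)$ for all $v_1,\dots,v_n\in\mathbb R^p$.

**(E2)** The matrices $\Gamma_i=\mathbb E\,e_ie_{i-k}^\top$ satisfy $\|\Gamma_i\|\le\kappa$.

**(E3)** For every $i$, the joint law of $(e_j)_{j\le i}$ and $(e_j)_{j>i+q}$ is within total variation distance $n^{-2}$ of the product of its marginals.

Let $\mathcal M(s)$ be the class of models (1.1) that satisfy these conditions with $P\in\mathcal H(s)$. We take $K\ge2$ large enough, depending on $d,k,\nu$, that (Z) holds for the Gaussian process
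$$z_i=(\xi_i+\xi_{i-k})/2,\qquad \xi_i\ \text{i.i.d. }N(0,I_d). \tag{5.1}$$

The moment inequality in (Z) follows from Burkholder's inequality when the factors have bounded moments of order $2\nu$ and summable physical dependence measures of that order [22]. Conditions (E1) and (E3) hold for time-varying moving averages of order at most $q$ with independent sub-Gaussian innovation coordinates, provided the operator norms of the coefficients are uniformly summable. Only the space $P(t)$ must have smoothness $s$. The error covariances need not even be continuous in time.

The two regimes considered in [23] appear as follows. Serially independent errors correspond to $q=k\ge1$ and $\kappa=0$, with $p$ fixed or diverging. Serially correlated errors correspond to $\kappa\asymp1$ and $\lambda\to\infty$. In the second regime $k=0$ is allowed, and the factors then need no serial correlation.

**Remark 5.1.** In some respects these conditions are stronger than those of [23]. They exclude heavy-tailed errors, error covariances of unbounded norm, feedback from errors to later factors, and changes in the number of factors. Also, our tubes concern the loading space as a whole. They are not bands for single entries of $A(t)$.

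## 6 Asymptotic Results for Confidence Tubes

"With high probability over $\mathcal M$" means with probability tending to one, uniformly over the models in $\mathcal M$.

**Theorem 6.1.** *There is a constant $C_0$, depending only on the structural constants, with the following property. For any $J\le n$ estimators computed from folds 0 and 1, with high probability over $\mathcal M(s_0)$, for all $j\le J$ and $t\in\mathcal T$,*
$$\delta_j(t)\le\hat\delta_j(t)+C_0\epsilon_n,\qquad\text{and}\qquad |\hat\delta_j(t)-\delta_j(t)|\le C_0\epsilon_n\ \text{ if }\ \delta_j(t)\le\tfrac14. \tag{6.1}$$
*On the same event, at every $t\in\mathcal T$ with $\min_j\delta_j(t)\le1/4$,*
$$\delta_{\hat\jmath(t)}(t)\le\min_j\delta_j(t)+2C_0\epsilon_n. \tag{6.2}$$

The estimators need not be smooth in $t$, and nothing has to be known about their bias or variance. Suppose that
$$p\gg N^{1/s_0}\log n\qquad\text{and}\qquad \kappa/\lambda=o(N^{-1/2}). \tag{6.3}$$
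Then $\epsilon_n=o(N^{-1/2})$. Hence $\hat\delta_j(t)/\delta_j(t)\to1$ in probability, uniformly over those $(j,t)$ with $cN^{-1/2}\le\delta_j(t)\le1/4$.

A *tube* $\mathcal C$ is any data-dependent family of sets of projectors $\mathcal C(t)$, $t\in\mathcal T$. Its *width* is $|\mathcal C|=\max_t\operatorname{diam}\mathcal C(t)$. Fix $\alpha\in(0,1/2)$. The tube is *honest* if
$$\liminf_n\ \inf_{\mathcal M(s_0)}\mathbb P\{P(t)\in\mathcal C(t)\text{ for all }t\in\mathcal T\}\ge1-\alpha .$$

**Theorem 6.2.** *(i) Let the candidates include (3.3), and let $\zeta_n\ge C_0\epsilon_n$. The tube (3.5) covers $P$ on $\mathcal T$ with high probability over $\mathcal M(s_0)$. For every $s\in\mathcal S$, with high probability over $\mathcal M(s)$,*
$$|\hat{\mathcal C}|\le Cw_n(s)+2\zeta_n .$$
*In particular, the choice $\zeta_n=C_0\epsilon_n$ gives width $O(w_n(s))$.*

*(ii) There is $c_\alpha>0$ such that every honest tube satisfies, for every $s\in\mathcal S$,*
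$$\liminf_n\ \sup_{\mathcal M(s)}\mathbb P\{|\mathcal C|\ge c_\alpha w_n(s)\}\ge1-2\alpha .$$

Taking $s_0=s$ shows that $r_n(s)+\kappa/\lambda$ is the optimal width when a finite $s$ is known. We therefore call an honest tube *adaptive up to $s_1\in\mathcal S$* if its width is $O_{\mathbb P}(r_n(s)+\kappa/\lambda)$, uniformly over $\mathcal M(s)$, for each $s\in\mathcal S$ with $s\le s_1$. It is *fully adaptive* if this holds with $s_1=\infty$.

**Corollary 6.1.** *(i) Let $\kappa=0$, and let $s_1\in\mathcal S$ exceed $s_0$. A tube adaptive up to $s_1$ exists if and only if*
$$p\gtrsim N^{a}\log n,\qquad a=\frac{2(s_1-s_0)}{s_0(2s_1+1)},$$
*where $a=1/s_0$ for $s_1=\infty$. When $\lambda=p$, a fully adaptive tube exists if and only if $p\gtrsim n^{1/s_0}\log n$.*

*(ii) Let $\kappa\asymp1$ and $\lambda=p\to\infty$. A fully adaptive tube fails to exist if and only if, along some subsequence,*
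$$(n^2/\log n)^{\frac{s_0}{3s_0+2}}\ll p\ll n^{1/s_0}\log n .$$
*In particular, one always exists if $s_0>2$.*

The two ends of the range in (ii) have different causes. For small $p$, the term $1/p$ dominates at every smoothness, so there is nothing to gain from adapting. For large $p$, the error curve can be estimated.

## 7 Theoretical Results for Testing Static Factor Loadings

**Theorem 7.1.** *(i) The constant $C_0$ can be chosen so that the following holds for $\zeta_n\ge C_0\epsilon_n$. The test (4.1) accepts with high probability over $\mathcal M(\infty)$. It rejects with high probability over the models in $\mathcal M(s_0)$ with $\operatorname{osc}(P)>4\zeta_n$.*

*(ii) Suppose that*
$$\rho_n\ge n^{-(1-\gamma)s_0}, \tag{7.1}$$
*so that $\epsilon_n=\rho_n+\kappa/\lambda$. There is $c>0$ such that, for any test of $\mathcal M(\infty)$ against the models in $\mathcal M(s_0)$ with $\operatorname{osc}(P)\ge c\epsilon_n$, the two maximal error probabilities sum to at least $1-o(1)$.*

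For $\lambda=p$, condition (7.1) holds whenever $p\le n^{4s_0-2\gamma(2s_0+1)}$. If also $p\ge\log n$, the minimax separation rate is
$$\Big(\frac{\sqrt{\log n}}{n\sqrt p}\Big)^{\frac{s_0}{2s_0+1}}+\frac\kappa p .$$
Thus each additional series helps in detecting movement, although the estimation rate $r_n(s)\asymp n^{-s/(2s+1)}$ no longer improves with $p$.

**Remark 7.1.** Under (7.1), the accuracy $\epsilon_n$ in Theorem 6.1 is also optimal in order. Take the constant estimator equal to the null projector $P_0$ of Lemma 9.6. An estimate of its error curve with uniform accuracy $o(\epsilon_n)$ would distinguish laws that the lemma shows to be indistinguishable.

## 8 Selection of Tuning Parameters

The bandwidth or sieve order of the reported estimator is selected by $\hat\jmath(t)$, separately at each time, and (6.2) justifies this choice. The validation bandwidth $h_*$ depends on the baseline $s_0$ but not on the actual smoothness.

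The constant $C_0$ depends on $K$ and $L$, and we do not compute it. Any margin with $\zeta_n/\epsilon_n\to\infty$ avoids the need to know it. Under (6.3), the choice $\zeta_n=(\epsilon_nN^{-1/2})^{1/2}$ costs nothing to first order. The radius of (3.5) then exceeds the realized error of the best candidate by $o(N^{-1/2})$, uniformly in time. Coverage tends to one; we do not attempt calibration to an exact nominal level.

## 9 Proofs

Throughout, $n$ is large and $y_i=A(t_i)z_i$. Let $\mathbb H$ consist of the bandwidths in (3.3) together with $h_*$ and $1/\ell$. It has $O(\ell)$ elements, all in $[n^{\gamma-1},1/2]$, and $h_*\to0$.

The folds have period $8(q+k)=O(n^{\gamma/2})$, whereas $nh\ge n^\gamma$. Hence, uniformly over all windows,
$$m\asymp nh,\qquad \Psi:=\operatorname{ave}(\psi_i\psi_i^\top)\succeq cI_D. \tag{9.1}$$
Indeed, $\Psi$ is within $o(1)$ of the moment matrix of the uniform law on a subinterval of $[-1,1]$ of length at least one.

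Call a maximal set of consecutive indices in a fold a *run*. Attach to it the errors $e_i,e_{i-k}$ for $i$ in the run. Errors attached to different runs are more than $q$ time points apart. By (E3) and induction over the runs, as in Yu [24], their conditional joint law is within total variation distance $1/n$ of the product of the laws of the runs. This product law still satisfies (E1) and (E2) for the errors that are used. **In Sections 9.1–9.3 we may therefore assume that the runs are independent given the factors.**

### 9.1 Preliminary lemmas

**Lemma 9.1.** *Let $W$ be a frame. For a $p\times d$ matrix $\theta$ with $W^\top\theta=0$, let $P_\theta$ be the projector onto the range of $W+\theta$.*

*(i) We have $\|P_\theta-WW^\top\|=\sin\arctan\|\theta\|$ and $\|P_\theta-P_{\theta'}\|\le\|\theta-\theta'\|$. If $\|P-WW^\top\|<1$, then $P=P_{\theta_W(P)}$ and (3.1) holds.*

*(ii) Let $s\in\mathcal S$, $P\in\mathcal H(s)$, $\|P(t)-WW^\top\|\le1/2$ and $h\le\min\{1,(4L)^{-2}\}$. For $|t_i-t|\le h$,*
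$$\theta_W(P(t_i))=\sum_{j<D}\Theta_ju_i^j+R_i,\qquad \Theta_0=\theta_W(P(t)),\quad \|\Theta_j\|\le C,\quad \|R_i\|\le Ch^s .$$

*Proof.* (i) Put $H=(I+\theta^\top\theta)^{-1/2}$. Then $U=(W+\theta)H$ is a frame for $P_\theta$. The first two claims follow from
$$(I-WW^\top)U=\theta H,\qquad (I-P_{\theta'})U=(I-P_{\theta'})(\theta-\theta')H.$$
For the last claim, $W^\top\theta_W(P)=0$, and the columns of $W+\theta_W(P)$ form a basis of the range of $P$. If $y=(W+\theta_W(P))b$, then $b=W^\top y$. This gives (3.1).

(ii) For $|u-t|\le h$ we have $\|P(u)-P(t)\|\le Lh^{1/2}\le1/4$. Thus $\|(I-P(u))W\|\le3/4$, and $M(u)=W^\top P(u)W\succeq\frac7{16}I$. Apply the product rule and $(M^{-1})'=-M^{-1}M'M^{-1}$. The derivatives of $\theta_W(P(u))$ up to order $\underline s$ are bounded, and the last is Hölder continuous with exponent $s-\underline s$. The constants do not depend on $p$, because the operator norm is submultiplicative. Taylor's formula finishes the proof. The case $s=\infty$ is immediate. ∎

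**Lemma 9.2.** *With high probability over $\mathcal M(s_0)$, the following bounds hold for all folds, $t\in\mathcal T$, $h\in\mathbb H$ and $0\le j\le2D$:*
$$\operatorname{ave}(|y_i|^2+|y_{i-k}|^2)\le C\lambda,$$
$$\big\|\operatorname{ave}\big[u_i^j\{y_iy_{i-k}^\top-A(t)\Sigma(t)A(t)^\top\}\big]\big\|\le C\lambda(h^\gamma+1/\ell).$$

*Proof.* Consider the centered averages of $u_i^jz_iz_{i-k}^\top$, $z_iz_i^\top$ and $z_{i-k}z_{i-k}^\top$. By (Z) and Markov's inequality, each exceeds $1/\ell$ in norm with probability at most $C\ell^\nu n^{-\gamma\nu/2}$. There are $O(n\ell)$ such averages and $\gamma\nu/2>1$, so with high probability none does.

On that event, $\operatorname{ave}(|z_i|^2+|z_{i-k}|^2)\le C$ and $\|\operatorname{ave}[u_i^j\{z_iz_{i-k}^\top-\Sigma(t)\}]\|\le C(h^\gamma+1/\ell)$. By (A), replacing $A(t_i)$ and $A(t_{i-k})$ by $A(t)$ costs at most $C\lambda h^\gamma$. ∎

Until the end of Section 9.3, we condition on a factor path that satisfies Lemma 9.2. An event is called *typical* if its conditional probability is at least $1-Cn^{-5}$.

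**Lemma 9.3.** *Fix a window and weights $|\omega_i|\le1$. Let $M_1,M_2$ be nonrandom matrices of sizes $r_1\times p$ and $r_2\times p$, each of norm at most one. Put $r=\max(r_1,r_2)+\ell$. Let $X_i$ be one of $e_iy_{i-k}^\top$, $y_ie_{i-k}^\top$ and $e_ie_{i-k}^\top-\Gamma_i$. Then typically*
$$\|M_1\operatorname{ave}(\omega_iX_i)M_2^\top\|\le C\sqrt{\lambda r/m}+C\sqrt{r_1r_2}/m .$$
*If $r_2=d$, the last term can be dropped, and typically $\operatorname{ave}|M_2e_{i-k}|^2\le C$.*

*Proof.* We use two standard facts [21, Chapters 2 and 4]. First, the norm of an $r_1\times r_2$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{r_1+r_2}$ pairs of unit vectors. Second, by Bernstein's inequality, a sum of $b$ independent centered variables with sub-exponential norm at most $g$ exceeds $Cg(\sqrt{bx}+x)$ in absolute value with probability at most $2e^{-x}$.

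For the first two choices of $X_i$, each bilinear form is sub-Gaussian with variance proxy $C\lambda/m$, by (E1) and Lemma 9.2. A union bound gives $C\sqrt{\lambda r/m}$.

The same argument applies to the $r_1\times m$ matrix with columns $M_1e_i$ and to the $r_2\times m$ matrix with columns $M_2e_{i-k}$. Since $\ell\le m$, their norms are typically at most
$$C(\sqrt m+\sqrt{r_1})\quad\text{and}\quad C(\sqrt m+\sqrt{r_2}). \tag{9.2}$$

Now take the third choice of $X_i$. If $m\le\lambda r$, then (9.2) gives the bound $\kappa+C(1+\sqrt{r/m}+\sqrt{r_1r_2}/m)$. This suffices, because $\kappa\le K$, $\lambda\ge1$ and $1\le\sqrt{\lambda r/m}$.

If $m>\lambda r$, put $g=q+k\le2K\lambda$ and group the sum by runs. Each bilinear form is $1/m$ times a sum of at most $Cm/g$ independent centered variables with sub-exponential norm at most $Cg$. Bernstein's inequality with $x=Cr$ gives the bound
$$C(\sqrt{gr/m}+gr/m)\le C\sqrt{\lambda r/m}.$$

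Finally, if $r_2=d$, then $\sqrt{r_1d}/m\le C\sqrt{r/m}$, and the last assertion follows from (9.2). ∎

**Lemma 9.4.** *With high probability, $\max_{t\in\mathcal T}\|\tilde P(t)-P(t)\|\le1/12$.*

*Proof.* Let $S$ be the matrix that defines $\tilde P(t)$, and put $S_0=A(t)\Sigma(t)A(t)^\top$. Apply Lemmas 9.2 and 9.3 with $M_1=M_2=I_p$ and $m\asymp n/\ell$. Typically,
$$\|S-S_0\|/\lambda\le C\big(\ell^{-\gamma}+\kappa/\lambda+\sqrt{\ell/N}+\ell/N\big)=o(1).$$
The matrix $S_0$ has the same range as $P(t)$, and $\sigma_d(S_0)\ge\lambda/K^3$. Moreover,
$$\|(I-\tilde P(t))S_0\|\le\sigma_{d+1}(S)+\|S-S_0\|\le2\|S-S_0\|.$$
Hence $\|\tilde P(t)-P(t)\|\le2K^3\|S-S_0\|/\lambda$. Take a union bound over $t$. ∎

### 9.2 The local regression and the product of two replicates

The next result separates the error of (3.2) into a small remainder and a part that may be large in norm but is small in every fixed direction.

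**Proposition 9.1.** *There is a constant $h_0>0$ with the following property. Let the model belong to $\mathcal M(s)$ with $s\in\mathcal S$. Fix a fold $a$, a time $t\in\mathcal T$, a bandwidth $h\in\mathbb H$ with $h\le h_0$, and a nonrandom frame $W$ with $\|WW^\top-P(t)\|\le1/2$. Then*
$$\hat\theta_a(t,h,W)=\theta_W(P(t))+B+\Xi,$$
*where $B$ and $\Xi$ are functions of the errors in fold $a$. For each nonrandom $p\times d$ matrix $M$, typically*
$$\|B\|\le C\beta,\qquad \|\Xi\|\le C\tau_p,\qquad \|M^\top\Xi\|\le C\|M\|\tau_0, \tag{9.3}$$
*where*
$$\beta=h^s+\frac\kappa\lambda,\qquad \tau_p=\sqrt{\frac{p+\ell}{nh\lambda}},\qquad \tau_0=\sqrt{\frac{\ell}{nh\lambda}} .$$

*Proof.* Apply Lemmas 9.2 and 9.3 with $M_1=M_2=W^\top$ to each block of $G$. Typically,
$$\|G-\Psi\otimes W^\top A(t)\Sigma(t)A(t)^\top W\|\le C\lambda(h^\gamma+1/\ell+\kappa/\lambda+\tau_0).$$
The condition on $W$ gives $\sigma_d(W^\top A(t))\ge\sqrt{3\lambda}/(2K)$. By (9.1) and (Z), the Kronecker product has smallest singular value at least $c\lambda$. Also $\tau_0\le(\ell/n^\gamma)^{1/2}\to0$. For $h_0$ small enough, we conclude that typically
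$$\|G^{-1}\|\le C/\lambda. \tag{9.4}$$

Take $\Theta_j$ and $R_i$ from Lemma 9.1(ii), and put
$$T_j=\mathbf 1(j=0)(I-WW^\top)-\Theta_jW^\top.$$
These matrices are nonrandom and have norm at most $C$. Applying (3.1) to $y_i=x_i-e_i$ gives
$$(I-WW^\top)x_i=(\Theta_0,\dots,\Theta_{D-1})(\psi_i\otimes W^\top x_i)+R_iW^\top y_i+\sum_{j<D}u_i^jT_je_i .$$
Insert this into (3.2). The first term contributes exactly $\Theta_0$. The other two contribute $B+\Xi$, where
$$B=\operatorname{ave}\Big\{R_iW^\top y_iZ_i^\top+\sum_{j<D}u_i^jT_j(\psi_i^\top\otimes\Gamma_iW)\Big\}G^{-1}E,$$
$$\Xi=\sum_{j<D}T_j\operatorname{ave}\Big\{u_i^j\,\psi_i^\top\otimes\big[(e_ix_{i-k}^\top-\Gamma_i)W\big]\Big\}G^{-1}E .$$
If $G$ is singular, set $B=-\Theta_0$ and $\Xi=0$.

By Lemmas 9.2 and 9.3, typically $\operatorname{ave}|Z_i|^2\le C\lambda$. The Cauchy–Schwarz inequality and (9.4) then give $\|B\|\le C(h^s\lambda+\kappa)/\lambda$.

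Next, write $e_ix_{i-k}^\top-\Gamma_i=e_iy_{i-k}^\top+(e_ie_{i-k}^\top-\Gamma_i)$. Apply Lemma 9.3 with $M_2=W^\top$ to each block of the averages in $\Xi$. With $M_1=I_p$, the bound is $C\sqrt{\lambda(p+\ell)/m}$. With $M_1=M^\top T_j/(C\|M\|)$, which has $d$ rows, it is $C\sqrt{\lambda\ell/m}$. Multiplying by (9.4) gives the last two bounds in (9.3). This step uses only the norm of $G^{-1}$, so the dependence of $G$ on the errors does not matter. ∎

**Lemma 9.5.** *Let $\hat\eta_a=\eta+B_a+\Xi_a$ for $a=2,3$, where $\eta$ is a nonrandom $p\times d$ matrix. Suppose that $(B_2,\Xi_2)$ and $(B_3,\Xi_3)$ are independent and that each has property (9.3). Then typically*
$$\Big|\,\|\hat\eta_2^\top\hat\eta_3\|^{1/2}-\|\eta\|\,\Big|\le C\big(\beta+\sqrt{\tau_0\tau_p}\big).$$

*Proof.* Write
$$\hat\eta_2^\top\hat\eta_3=(\eta+B_2)^\top(\eta+B_3)+\Xi_2^\top(\eta+B_3)+\hat\eta_2^\top\Xi_3 .$$
For the second term, condition on $(B_3,\Xi_3)$ and use (9.3) with $M=\eta+B_3$. For the third, condition on $(B_2,\Xi_2)$ and use $M=\hat\eta_2$.

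Put $x=\|\eta\|$, $\hat x=\|\hat\eta_2^\top\hat\eta_3\|^{1/2}$ and $\varepsilon=\beta+\sqrt{\tau_0\tau_p}$. Since $\|\eta^\top\eta\|=x^2$ and $\tau_0\le\tau_p$, typically
$$|\hat x^2-x^2|\le C\{\beta x+\beta^2+\tau_0(x+\beta+\tau_p)\}\le C(\varepsilon x+\varepsilon^2).$$
If $x\ge\varepsilon$, use $|\hat x-x|\le|\hat x^2-x^2|/x$. Otherwise use $|\hat x-x|\le|\hat x^2-x^2|^{1/2}$. ∎

For $s=s_0$ and $h=h_*$, the definition of $h_*$ gives
$$\tau_0\tau_p=\frac{\sqrt{(p+\ell)\ell}}{nh_*\lambda}\le h_*^{2s_0},\qquad\text{so that}\qquad \beta+\sqrt{\tau_0\tau_p}\le2\epsilon_n. \tag{9.5}$$

### 9.3 Upper bounds

**Proof of Theorem 6.1.** Condition further on folds 0 and 1, on the event of Lemma 9.4. The candidates and their frames are now nonrandom, and folds 2 and 3 remain independent.

Suppose first that $\|\hat P_j(t)-\tilde P(t)\|\le1/3$. Then $\delta_j(t)\le1/2$, so Proposition 9.1 applies to both validation folds. By Lemma 9.1(i), $\delta_j(t)=\sin\arctan\|\theta_W(P(t))\|$. The function $\sin\arctan$ is 1-Lipschitz. Lemma 9.5 and (9.5) therefore show that typically $|\hat\delta_j(t)-\delta_j(t)|\le C_0\epsilon_n$.

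If instead $\|\hat P_j(t)-\tilde P(t)\|>1/3$, then $\delta_j(t)>1/4$ and $\hat\delta_j(t)=1\ge\delta_j(t)$.

A union bound over at most $n^2$ pairs $(j,t)$ proves (6.1). If $j^*$ minimizes $\delta_j(t)$ and $\delta_{j^*}(t)\le1/4$, then
$$\delta_{\hat\jmath}(t)\le\hat\delta_{\hat\jmath}(t)+C_0\epsilon_n\le\hat\delta_{j^*}(t)+C_0\epsilon_n\le\delta_{j^*}(t)+2C_0\epsilon_n.\qquad∎$$

**Proof of Theorem 6.2(i).** Coverage follows from the first inequality in (6.1).

For finite $s$, take a dyadic $h\in[N^{-1/(2s+1)},2N^{-1/(2s+1)}]$. Then $n^{\gamma-1}\le n^{-1/2}\le h\le h_0$. For $s=\infty$, take the largest dyadic $h\le h_0$. In both cases $h^s+(Nh)^{-1/2}\le Cr_n(s)$.

Condition on fold 0, on the event of Lemma 9.4, and apply Proposition 9.1 to fold 1 with $W=\tilde W(t)$. By Lemma 9.1(i) and a union bound, with high probability
$$\max_{t\in\mathcal T}\|\hat P_h(t)-P(t)\|\le C\{r_n(s)+\kappa/\lambda\}\le1/4 .$$
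By (6.1), $\hat\delta_{\hat\jmath}(t)\le C\{r_n(s)+\kappa/\lambda\}+C_0\epsilon_n\le Cw_n(s)$ for all $t$. The diameter of $\hat{\mathcal C}(t)$ is at most twice its radius. ∎

**Proof of Theorem 7.1(i).** Condition on fold 0, on the event of Lemma 9.4. Under the null, $\|\tilde P(t)-\tilde P(1)\|\le1/6$, so the second criterion in (4.1) does not reject. Under the alternative, there is nothing to prove if it does reject. We may thus assume that $\|WW^\top-P(t)\|\le1/3+1/12<1/2$ for all $t\in\mathcal T$.

Put $\eta(t)=\theta_W(P(t))-\theta_W(P(1))$. Subtracting the expansions of Proposition 9.1 at $t$ and at $1$ shows that $\hat\eta_2(t)$ and $\hat\eta_3(t)$ satisfy the hypotheses of Lemma 9.5. After enlarging $C_0$, we obtain with high probability
$$\big|\hat T_n-\max_t\|\eta(t)\|\big|\le C_0\epsilon_n\le\zeta_n .$$
Under the null, $\eta\equiv0$. Under the alternative, Lemma 9.1(i) gives $\max_t\|\eta(t)\|\ge\operatorname{osc}(P)/2>2\zeta_n$. ∎

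### 9.4 Lower bounds

Let $b_1,\dots,b_p$ be the standard basis. Let $\mathcal V$ be the set of unit vectors whose first $d$ coordinates vanish and whose other coordinates equal $\pm(p-d)^{-1/2}$. For $v\in\mathcal V$ and $f:[0,1]\to[0,1]$, put
$$A_{f,v}(t)=\sqrt\lambda\,\big(b_1+f(t)v,\ b_2,\dots,b_d\big).$$
Write $P_0$ for the projector obtained when $f=0$. Then
$$P_{f,v}-P_0=\frac{f(b_1v^\top+vb_1^\top)+f^2(vv^\top-b_1b_1^\top)}{1+f^2}.$$
Lemma 9.1(i), and evaluation at $b_1$, give
$$\frac f{\sqrt2}\le\|P_{f,v}-P_0\|\le f,\qquad \|P_{f,v}-P_{f,v'}\|\ge\frac f2|v-v'|. \tag{9.6}$$
If the $C^s$ norm of $f$ is below a small constant, then $P_{f,v}\in\mathcal H(s)$ and (A) holds.

We use the factors (5.1). Unless stated otherwise, the errors are i.i.d. $N(0,I_p)$ and independent of the factors. Let $\mathbb P_0$ be the law of the data when $f=0$. This model lies in $\mathcal M(\infty)$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\phi(0)=1$. Below, $c_1$ is a sufficiently small constant.

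**Lemma 9.6.** *(i) Suppose that (7.1) holds. There is a finite family in $\mathcal M(s_0)$ whose uniform mixture is within total variation distance $o(1)$ of $\mathbb P_0$. Each member has $\max_{t\in\mathcal T}\|P(t)-P_0\|\ge c\rho_n$ and $\operatorname{osc}(P)\ge c\rho_n$.*

*(ii) There is a model in $\mathcal M(s_0)$ under which the data have law exactly $\mathbb P_0$, and which has $\|P(1)-P_0\|\ge c\kappa/\lambda$ and $\operatorname{osc}(P)\ge c\kappa/\lambda$.*

*(iii) Suppose that $p\ge\ell$ and $s\in\mathcal S$. There is a finite family in $\mathcal M(s)$ whose projectors $P(1)$ are at least $c_\alpha r_n(s)$ apart, and in which no rule identifies the true member with average probability above $\alpha+o(1)$.*

*Proof.* (i) Put $h=\rho_n^{1/s_0}$, so that $n^{\gamma-1}\le h\le n^{-\gamma/(2s_0+1)}$. Choose $H\asymp1/h$ points $t^{(j)}\in\mathcal T$ that are at least $2h$ apart, and set
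$$f_j(t)=c_1h^{s_0}\phi\big((t-t^{(j)})/h\big).$$
These functions have $C^{s_0}$ norm at most $Cc_1$. The family consists of the models with loadings $A_{f_j,v}$, for $j\le H$ and $v\in\mathcal V$. The separation claims follow from (9.6).

Revealing the factors can only increase the total variation distance. Put $\mu_j=\lambda\sum_if_j(t_i)^2z_{i,1}^2$, where $z_{i,1}$ is the first coordinate of $z_i$. As in Lemma 9.2, with probability tending to one,
$$\max_j\mu_j\le\mu:=Cc_1^2\lambda nh^{2s_0+1}=Cc_1^2\sqrt{(p+\ell)\ell}.$$
Given the factors, the alternatives are Gaussian mean shifts, and shifts with different $j$ are orthogonal. Let $v,v'$ be independent and uniform on $\mathcal V$. The conditional chi-square divergence of the mixture from the null is
$$\frac1{H^2}\sum_j\big(\mathbb E\,e^{\mu_jv^\top v'}-1\big)\le\frac1H\exp\Big(\min\Big\{\mu,\ \frac{\mu^2}{2(p-d)}\Big\}\Big).$$
Here we used $v^\top v'\le1$ and $\cosh x\le e^{x^2/2}$. If $p\le\ell$, then $\mu\le Cc_1^2\ell$. If $p>\ell$, then $\mu^2/(p-d)\le Cc_1^4\ell$. Since $\log H\ge c\ell$, the divergence tends to zero when $c_1$ is small.

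(ii) Fix $v\in\mathcal V$ and take $f(t)=c_1\kappa t/\lambda$. Let $\mathbf C_f$ be the $np\times np$ covariance matrix of the stacked common components. Then $\mathbf C_f=\mathbf A_f\mathbf V\mathbf A_f^\top$, where $\mathbf A_f$ is block diagonal with blocks $A_{f,v}(t_i)$, and the covariance $\mathbf V$ of the stacked factors has norm at most one. Therefore
$$\|\mathbf C_f-\mathbf C_0\|\le(\|\mathbf A_f\|+\|\mathbf A_0\|)\,\|\mathbf A_f-\mathbf A_0\|\le3c_1\kappa\le\min(\kappa,1).$$

Let the errors be centered Gaussian, independent of the factors, with stacked covariance $I_{np}+\mathbf C_0-\mathbf C_f$. This matrix is positive semidefinite with norm at most 2, so (E1) holds. Its blocks vanish beyond lag $k$, so (E3) holds. Its lag-$k$ blocks have norm at most $\kappa$ if $k\ge1$, and at most $2\le K=\kappa$ if $k=0$, so (E2) holds.

The data are centered Gaussian with covariance $I_{np}+\mathbf C_0$, as under $\mathbb P_0$. The separation claims follow from (9.6) at $t=1$ and $t=1/n$.

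(iii) For finite $s$, take $h=N^{-1/(2s+1)}$ and $f(t)=c_1h^s\phi((t-1)/h)$. For $s=\infty$, take $f\equiv c_1N^{-1/2}$. In both cases $f(1)=c_1r_n(s)$ and $\sum_if(t_i)^2\le2c_1^2n/N$.

By the Varshamov–Gilbert bound, $\mathcal V$ contains a subset of size $H\ge2^{(p-d)/8}$ whose elements are at least $1/2$ apart. By (9.6), the corresponding projectors at $t=1$ are at least $c_1r_n(s)/4$ apart.

With the factors revealed, the pairwise Kullback–Leibler divergences are at most
$$2\lambda\sum_if(t_i)^2\le4c_1^2(p+\ell)\le8c_1^2p.$$
By Fano's inequality, the average probability of correct identification is at most $(8c_1^2p+\log2)/\log H$. This is at most $\alpha+o(1)$ when $c_1$ is small, depending on $\alpha$. ∎

**Proof of Theorem 6.2(ii).** Let $\mathcal C$ be honest. For each $n$, consider two cases.

*Case 1: $\rho_n\ge r_n(s)/2$.* Then $\rho_n\ge n^{-1/2}/2$, so (7.1) holds. Under the mixture of Lemma 9.6(i), the tube covers some member of the family with probability at least $1-\alpha-o(1)$. The same therefore holds under $\mathbb P_0$. Under $\mathbb P_0$, the tube also covers $P_0$ with probability at least $1-\alpha-o(1)$. Hence
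$$\mathbb P_0\{|\mathcal C|\ge c\rho_n\}\ge1-2\alpha-o(1).$$

*Case 2: $\rho_n<r_n(s)/2$.* Then $p\ge\ell$, because $p<\ell$ would give $\rho_n\ge2^{-1/4}r_n(s_0)\ge r_n(s)/2$. In the family of Lemma 9.6(iii), a tube that covers the truth and has width below $c_\alpha r_n(s)$ identifies the true member. So for some member, the width is at least $c_\alpha r_n(s)$ with probability at least $1-2\alpha-o(1)$.

Since $\mathcal M(\infty)\subset\mathcal M(s)$, either case gives a lower bound of order $r_n(s)+\rho_n$ at a model in $\mathcal M(s)$. The argument of Case 1, applied to Lemma 9.6(ii), gives a lower bound of order $\kappa/\lambda$. The larger of the two has order $w_n(s)$. ∎

**Proof of Theorem 7.1(ii).** The two error probabilities of a test sum to at least one minus the total variation distance between $\mathbb P_0$ and any mixture of alternatives. Use Lemma 9.6(i) if $\rho_n\ge\kappa/\lambda$, and Lemma 9.6(ii) otherwise. ∎

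**Proof of Corollary 6.1.** By Theorem 6.2 and the monotonicity of $r_n(s)$, adaptation up to $s_1$ is possible if and only if
$$\rho_n=\big(N\sqrt{1+p/\ell}\big)^{-\frac{s_0}{2s_0+1}}\lesssim r_n(s_1)+\kappa/\lambda. \tag{9.7}$$

For $\kappa=0$, this is equivalent to $1+p/\ell\gtrsim N^a$. Since $N^a\to\infty$, it is equivalent to $p\gtrsim N^a\ell$. If $\lambda=p$ and $p\ge\ell$, then $N\asymp n$. This proves (i).

For (ii), condition (9.7) holds along indices with $p<\ell$, because $\rho_n$ is polynomially small. For $p\ge\ell$,
$$p\rho_n\asymp\Big\{\frac p{(n^2/\ell)^{s_0/(3s_0+2)}}\Big\}^{\frac{3s_0+2}{4s_0+2}},\qquad \sqrt n\,\rho_n\asymp\Big\{\frac{n^{1/s_0}\ell}p\Big\}^{\frac{s_0}{4s_0+2}} .$$
Condition (9.7) fails exactly when both quantities diverge along a common subsequence. This is impossible for $s_0>2$, since then $2s_0/(3s_0+2)>1/s_0$. ∎
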